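\documentclass[11pt,a4paper]{article}
\usepackage[left=25mm,right=25mm,top=25mm,bottom=30mm]{geometry}
\usepackage[T1]{fontenc}
\usepackage{lmodern,amsmath,amssymb,amsthm,mathtools}
\usepackage[shortlabels]{enumitem}
\usepackage[hidelinks]{hyperref}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\NN}{\mathrm{NN}}
\newcommand{\MP}{\mathrm{mpPTF}}
\newcommand{\LDT}{\mathrm{LDT}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\aff}{\operatorname{aff}}
\newcommand{\R}{\mathbb R}
\newcommand{\cube}{\{0,1\}^n}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\eps}{\varepsilon}

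\title{Many Local Modifications Have Sublinear Cost for\\
Nearest-Neighbor and Min-Plus Representations\\ on the Boolean Cube}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Suppose that a function on $\cube$ has a nearest-neighbor (NN)
representation with $m$ anchors and that $d$ of its values are changed.
Redina proved that $m+2d$ anchors suffice for the new function, and asked
whether the coefficient $2$ can be lowered on the cube. We show that it
tends to zero as $d/m$ grows, uniformly in $n$. We prove four bounds.
\begin{enumerate}[label=(\roman*),leftmargin=*,itemsep=3pt,topsep=4pt]
\item $m+O\bigl(d/\log(2+d/m)\bigr)$ anchors suffice. The same bound holds
for min-plus representations, where the previous bound was $m+d$.
\item If $d\ge2$ and $n\ge2\lceil\log_2 d\rceil$, every function can be
changed at $d$ inputs so that it needs size $\Omega(d/\log d)$ in both
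models. For such $n$, bound~(i) is therefore optimal up to a constant
factor when $m\le d^{1-\eps}$ with $\eps>0$ fixed.
\item $m+d+\min\{m,d\}$ anchors suffice. If the original anchors are
rational, with $R$-bit coordinates and a $\Delta$-bit common denominator
in each anchor, the new ones need $O(R+\Delta+\log(n+1))$ bits per
coordinate. This precision was known with $m+3d$ anchors.
\item For rational anchors, $O(R+\log(n+1))$ bits per coordinate suffice
if $(n+1)m+d$ anchors are allowed.
\end{enumerate}
For $d\le m$ our general size bound is still $m+2d$.
\end{abstract}

\noindent\textbf{Keywords:} Boolean functions, nearest-neighbor complexity,
min-plus threshold functions, linear decision trees, sparse functions.

\section{Introduction}\label{sec:intro}

A nearest-neighbor (NN) representation describes a Boolean function by
labeled points of $\R^n$, called anchors: each input takes the label of
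the anchor closest to it. A min-plus representation uses labeled affine
forms in the same way, with the smallest form deciding the value. If
such a description is wrong at $d$ inputs, how much larger must a correct
one be?

The known repairs spend a fixed number of anchors or forms on each
error. On a general finite domain this cannot be avoided. We show that
on the Boolean cube, once the errors greatly outnumber the anchors, they
can be repaired in groups, wherever they lie and however large the
dimension is.

\paragraph{Related work.}
Our starting point is the paper of Redina~\cite{Redina}. Its main theorem
states that $d$ changes alter the NN complexity by at most $2d$, on every
finite subset of $\R^n$ with $n\ge2$. On the cube it also gives the bound
$m+d$ for min-plus representations, and an NN construction with $m+3d$
anchors and resolution $O(R+\Delta+\log(n+1))$. It asks three questions:
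whether the coefficient $2$ can be improved on the cube, whether size
$m+2d$ is compatible with this resolution, and whether the dependence on
$\Delta$ can be removed. For the analogous stability of circuit size,
see Krinkin~\cite{Krinkin}.

Hajnal, Liu, and Tur\'an~\cite{HLT} proved that $O(2^n/n)$ anchors suffice
for every Boolean function, using coverings of the cube by Hamming balls.
Anthony~\cite{Anthony} counted sign patterns to show that almost all
functions need more than $2^{n-1}/n^2$. Resolution was studied by Kilic,
Sima, and Bruck~\cite{KSB}. The min-plus model comes from Hansen and
Podolskii~\cite{HP}. DiCicco, Podolskii, and Reichman~\cite{DPR} related
the two models. Their construction for DNFs gives $k+1$ anchors for a
function with $k$ ones. We know of no earlier bound $o(k)$ that is valid
in every dimension.

Several of our tools come from earlier work. Small symmetric
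displacements of an anchor, the form $1-2d_H(x,y)$, and the rounding
argument of Lemma~\ref{lem:round} are taken from~\cite{Redina}. Linear
decision lists were simulated by min-plus forms in~\cite{HP,DPR}.
Baum~\cite{Baum} handled points in general position in groups, with one
thin slab per group. Odlyzko~\cite{Odlyzko} showed that uniformly random
sign vectors, if there are not too many, rarely span further sign vectors.
Our Lemma~\ref{lem:bad} is a statement of this kind for nonuniform
distributions, and it follows his use of pivot coordinates.
Lemma~\ref{lem:flag} uses a finite version of the theorem of Averkov,
Keil, and Weltge~\cite{AKW} that $O(\log t)$ inequalities separate the
vertices of the standard $t$-simplex from all other integer points.

\paragraph{Our results.}
Let $f,g:\cube\to\{0,1\}$ differ at $d$ inputs, and let $m=\NN(f)$.
Theorem~\ref{thm:nn} gives
\[
\NN(g)\le m+\min\left\{d+\min\{m,d\},\ \frac{Cd}{\log(2+d/m)}\right\}
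\]
for an absolute constant $C$, which is large and not optimized. Thus the
cost of one change is below $2$ on average as soon as $d>m$, and it tends
to zero as $d/m\to\infty$. Theorem~\ref{thm:mp} gives the second bound
for min-plus representations. If $m\le d^{1-\eps}$, $d$ is large, and
$n\ge2\lceil\log d\rceil$, the worst increase is $\Theta_\eps(d/\log d)$
for \emph{every} $f$ (Corollary~\ref{cor:order}). This answers the first
question of~\cite{Redina} for $d>m$. For $d\le m$ we lower the coefficient
only under an extra hypothesis, such as $m\le n$
(Corollary~\ref{cor:few}).

The main step is Theorem~\ref{thm:tree}: any set of $d\ge2$ vertices of a
cube is recognized by a linear decision tree with $O(d/\log d)$ leaves.
The difficulty is that the vertices need not be in general position. A
hyperplane through a few of them may have to contain other vertices.

For rational anchors, Theorem~\ref{thm:res} attains size
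$m+d+\min\{m,d\}\le m+2d$ with resolution $O(R+\Delta+\log(n+1))$. This
answers the second question. Theorem~\ref{thm:nodelta} removes $\Delta$
when up to $(n+1)m+d$ anchors are allowed, which is a partial answer to
the third. We claim no resolution or weight bound for the sublinear
construction.

The size bounds are in Sections~\ref{sec:nn} and~\ref{sec:mp}, and the
resolution bounds are in Section~\ref{sec:res}. Section~\ref{sec:tree}
builds the trees, using a probabilistic estimate proved in
Appendix~\ref{app:bad}. Section~\ref{sec:further} lists consequences and
open problems.

\section{Preliminaries}\label{sec:prelim}

Logarithms are binary, and $\norm{\cdot}$ is the Euclidean norm. Points of
$\cube$ are called \emph{vertices}. A \emph{face} is the set of vertices
with prescribed values in some, possibly none, of the coordinates. A
\emph{facet} prescribes one coordinate. A \emph{form} is an affine
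function on $\R^n$, and $\aff Y$ is the affine hull of $Y$. We write
$D(f,g)$ for the set of vertices where $f$ and $g$ differ, and
$\dist(f,g)$ for its size. Implicit constants are absolute unless they
carry a subscript.

\begin{definition}[NN and min-plus representations]
A nonempty finite set of anchors in $\R^n$ with labels in $\{0,1\}$
\emph{represents} $f:\cube\to\{0,1\}$ if, for each vertex $x$, all anchors
nearest to $x$ have label $f(x)$. A nonempty finite family of labeled
forms represents $f$ if, for each vertex $x$, all forms of least value at
$x$ have label $f(x)$. The least possible numbers of anchors and of forms
are $\NN(f)$ and $\MP(f)$.
\end{definition}

In~\cite{DPR,Redina} the forms have integer coefficients and label one
wins ties. This gives the same minimum size. In one direction, subtract
$1/2$ from the forms of label one. In the other, approximate by rationals
and clear denominators. Since $\norm{x-a}^2-\norm{x}^2$ is a form,
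$\MP(f)\le\NN(f)$.

Both kinds of representation survive small perturbations. We may
therefore arrange that each vertex has a unique nearest anchor, or a
unique least form. The vertices assigned to an anchor or form then make
up its \emph{cell}. Our constructions may produce repeated anchors. This
is harmless: copies with equal labels can be merged, and copies with
different labels are never nearest and can be dropped. We often use
\begin{equation}\label{eq:move}
\norm{x-(a+v)}^2-\norm{x-a}^2=\norm{v}^2-2\ip{v}{x-a}.
\end{equation}

The next two parameters are those of~\cite{Redina}.

\begin{definition}[Resolution]
The \emph{resolution} $R$ of a set of rational anchors is the largest bit
length of a numerator or denominator of a coordinate in lowest terms. The
parameter $\Delta$ is the largest bit length of the least common
denominator of the coordinates of a single anchor.
\end{definition}

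\begin{definition}[Linear decision trees]
In a \emph{linear decision tree}, each inner node branches on the sign of
a form that vanishes at no vertex, and each leaf accepts or rejects. For
$Y\subseteq\cube$, let $\LDT(Y)$ be the least number of leaves of a tree
that accepts exactly the vertices in $Y$.
\end{definition}

The cube is finite, so a node can test any weak or strict linear
inequality after a small shift. A system of $q$ inequalities is tested
with $q+1$ leaves. Locating the value of a form among $q$ consecutive
intervals takes $q$ leaves. For an affine subspace $V$, a generic
combination of its defining equations vanishes at exactly those vertices
that lie in $V$. Hence membership in $V$ amounts to two inequalities.
Finally, for a vertex $y$, the form
\[
E_y(x)=1-2\sum_{i=1}^n\bigl(y_i+(1-2y_i)x_i\bigr)
\]
equals $1-2d_H(x,y)$ on the cube, where $d_H$ is Hamming distance. It is
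positive at no vertex but $y$. In particular, $\LDT(Y)\le|Y|+1$.

\section{Local modifications of NN representations}\label{sec:nn}

The bisector of $a+v$ and $a-v$ passes through $a$, so a small
displacement cannot cut the cell of $a$ along an arbitrary hyperplane.
This restriction disappears for a cell that lies in a facet. For $n\ge2$,
call $a\in\R^n$ \emph{generic} if $a_1,a_2\notin\{0,1\}$ and
$|a_1-\frac12|\ne|a_2-\frac12|$.

\begin{lemma}[Splitting into facets]\label{lem:split}
\leavevmode
\begin{enumerate}[(a)]
\item Let $a$ be generic. There are $k\in\{1,2\}$ and points $a^0,a^1$
arbitrarily close to $a$, called its \emph{twins}, with the following
properties for $\sigma\in\{0,1\}$. We have $a^\sigma_k\ne\sigma$, and
each vertex with $x_k=\sigma$ is strictly closer to $a^\sigma$ than to
$a$ and to $a^{1-\sigma}$.
\item Let $b\in\R^n$ satisfy $b_k\ne\sigma$. For each form $E$ there is a
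vector $v$ with $\ip{v}{x-b}=E(x)$ whenever $x_k=\sigma$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Write $\{k,l\}=\{1,2\}$ so that
$\kappa=(a_k-\frac12)/(a_l-\frac12)$ satisfies $|\kappa|<1$. Put
$u=e_k-\kappa e_l$. At a vertex $x$,
\[
\ip{u}{x-a}=(x_k-\tfrac12)-\kappa(x_l-\tfrac12)
\]
has the sign of $x_k-\frac12$ and absolute value at least
$(1-|\kappa|)/2$. Take $a^1=a+\eps u$ and $a^0=a-\eps u$, where $\eps>0$
and
\begin{equation}\label{eq:eps}
\eps\norm{u}^2<1-|\kappa|,\qquad \eps<\min\{|a_k|,|1-a_k|\}.
\end{equation}
The claims follow from~\eqref{eq:move}, which also gives
\begin{equation}\label{eq:twin}
\norm{x-a^{1-\sigma}}^2-\norm{x-a^\sigma}^2\ge2\eps(1-|\kappa|)
\qquad(x\in\cube,\ x_k=\sigma).
\end{equation}

(b) Take $v=\nabla E-\dfrac{E(b)}{b_k-\sigma}\,e_k$.
\end{proof}

\begin{theorem}[NN stability on the cube]\label{thm:nn}
There is an absolute constant $C$ with the following property. If
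$f:\cube\to\{0,1\}$ has an NN representation with $m$ anchors and
$\dist(f,g)=d$, then
\[
\NN(g)\le m+d+\min\{m,d\}
\qquad\text{and}\qquad
\NN(g)\le m+\frac{Cd}{\log(2+d/m)}.
\]
\end{theorem}

\begin{proof}
We may assume $d\ge1$. We may also assume $n\ge2$, since $\NN(g)\le2$
when $n=1$. Put $D=D(f,g)$ and perturb the anchors to make them generic.

\emph{The first bound.} Choose a nearest anchor for each $y\in D$.
Replace every chosen anchor by its twins, which keep its label and are so
close to it that $f$ is still represented. The resulting set $A'$ has at
most $m+\min\{m,d\}$ anchors.

Fix $y\in D$ and let $b\in A'$ be nearest to $y$. The distance from $y$ to
the anchor set has strictly decreased, so $b$ is a twin $a^\sigma$. Let
$k$, $\kappa$, and $\eps$ be its parameters. Then $y_k=\sigma$, since
otherwise $a^{1-\sigma}$ would be closer. Apply Lemma~\ref{lem:split}(b)
to $E_y$ and put $p_y=b+\eta v$, where $\eta>0$ and
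\begin{equation}\label{eq:eta}
\eta\norm{v}^2<2,\qquad
\eta\norm{v}\max_{x\in\cube}\norm{x-b}<\eps(1-|\kappa|).
\end{equation}
On the facet $x_k=\sigma$ we have
$\norm{x-p_y}^2-\norm{x-b}^2=\eta^2\norm{v}^2-2\eta E_y(x)$. This is
negative at $y$ and positive at the other vertices of the facet. On the
opposite facet, $a^{1-\sigma}$ is strictly closer than $p_y$,
by~\eqref{eq:move}, \eqref{eq:twin}, and~\eqref{eq:eta}. So $p_y$ is
closer to $y$ than all of $A'$, and at every other vertex it is farther
than some anchor of $A'$. Adding all the $p_y$, with labels $g(y)$,
gives a representation of $g$.

\emph{The second bound.} Perturb further so that nearest anchors are
unique. Let $S_1,\ldots,S_m$ be the cells, and put $D_j=D\cap S_j$ and
$d_j=|D_j|$. If an anchor is replaced by two anchors sufficiently close
to it, they share its cell and all other cells are unchanged.

For each $j$ with $d_j>0$, replace the $j$th anchor by its twins. The
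twin $a^\sigma$ has cell $\{x\in S_j:x_k=\sigma\}$. Place each twin at the
root of its own copy of an optimal tree for $D_j$. Suppose that an anchor
$b$ sits at a node with test $E$, that $b_k\ne\sigma$, and that its cell
lies in the facet $x_k=\sigma$. Take $v$ from Lemma~\ref{lem:split}(b) and
replace $b$ by $b\pm\eta v$ for a small $\eta>0$. On the cell of $b$,
\[
\norm{x-(b-\eta v)}^2-\norm{x-(b+\eta v)}^2=4\eta E(x).
\]
So the cell is divided by the sign of $E$, and nearest anchors remain
unique. Both new anchors still have $k$th coordinate different from
$\sigma$. Send them to the corresponding children and continue.

In the end $S_j$ is divided among $2\LDT(D_j)$ anchors, and a vertex of
$S_j$ is nearest to an anchor at an accepting leaf exactly when it lies
in $D_j$. Give those anchors the opposite of the original label, and the
others the original label. This represents $g$. By
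Theorem~\ref{thm:tree},
\begin{equation}\label{eq:sum}
\NN(g)-m\le2\sum_{j:\,d_j>0}\LDT(D_j)
=O\Bigl(\sum_{j=1}^m\frac{d_j}{\log(2+d_j)}\Bigr).
\end{equation}
Put $r=2+d/m$. If $d\le m$, the last sum is at most $d=O(d/\log r)$.
Otherwise $m\le3d/r$. The terms with $d_j\le\sqrt r$ then total at most
$m\sqrt r\le3d/\sqrt r$, and the remaining terms total at most
$2d/\log r$. In both cases the sum is $O(d/\log r)$.
\end{proof}

\begin{remark}
The restriction to the cube matters. Voronoi regions are convex, so
$2d+1$ collinear points with alternating labels need $2d+1$ anchors.
That function is at distance $d$ from a constant.
\end{remark}

The lower bound is a count of sign patterns, as in~\cite{Anthony},
applied to sparse subsets of a face.

\begin{proposition}[Sharpness]\label{prop:lower}
There is an absolute constant $c>0$ with the following property. Let
$d\ge2$ and $n\ge2\lceil\log d\rceil$. For every $f:\cube\to\{0,1\}$ there
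is $g$ with $\dist(f,g)=d$ and $\NN(g)\ge\MP(g)\ge cd/\log d$.
\end{proposition}

\begin{proof}
Fix a face of dimension $r=2\lceil\log d\rceil$. Changing $f$ at $d$ of
its vertices gives $\binom{2^r}{d}\ge d^d$ different functions on the
face. Let $M$ be the largest of their min-plus complexities. Restriction
to a face does not increase $\MP$, so it suffices to show
$M=\Omega(d/\log d)$. We may assume $M\le d$.

Each of these functions has a representation by exactly $M$ forms whose
values are distinct at each vertex. The function is determined by the
labels and by the signs of at most $2^rM^2$ linear functions of the
$M(r+1)$ coefficients. Since $q$ hyperplanes divide $\R^p$ into at most
$(q+1)^p$ regions,
\[
d^d\le2^M(2^rM^2+1)^{M(r+1)}=2^{O(M\log^2d)}.\qedhere
\]
\end{proof}

\begin{corollary}\label{cor:sparse}
Every function $f:\cube\to\{0,1\}$ with $k\ge2$ ones has
$\NN(f)=O(k/\log k)$. If $n\ge2\lceil\log k\rceil$, some such function has
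$\NN(f)=\Omega(k/\log k)$.
\end{corollary}

\begin{proof}
Apply Theorem~\ref{thm:nn} and Proposition~\ref{prop:lower} to the zero
function, with $m=1$.
\end{proof}

\section{Local modifications of min-plus representations}\label{sec:mp}

Constant terms of forms can be chosen freely, so no preliminary split
into facets is needed.

\begin{theorem}[Min-plus stability on the cube]\label{thm:mp}
If $f:\cube\to\{0,1\}$ has a min-plus representation with $m$ forms and
$\dist(f,g)=d$, then $\MP(g)\le m+O\bigl(d/\log(2+d/m)\bigr)$.
\end{theorem}

\begin{proof}
Make the least form unique at each vertex, and let $D_j$ be the set of
changed vertices in the $j$th cell. If $E$ vanishes at no vertex and
$\eta>0$ is small, replacing a form $F$ by $F\pm\eta E$ divides its cell
by the sign of $E$ and changes no other cell. For each nonempty $D_j$, do
this along an optimal tree for $D_j$, and reverse the label at the
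accepting leaves. This adds $\LDT(D_j)-1$ forms. The total is bounded as
in~\eqref{eq:sum}.
\end{proof}

\section{Resolution of the NN modifications}\label{sec:res}

\subsection{At most two anchors per changed input}

\begin{lemma}[Rounding, after~\cite{Redina}]\label{lem:round}
Let $L\ge\log(n+1)$. Suppose that each anchor of a representation has
coordinates of magnitude at most $2^L$ and a common denominator at most
$2^L$. Then moving each anchor by at most $2^{-10L}$ preserves the
function.
\end{lemma}

\begin{proof}
Two unequal squared distances from a vertex to anchors differ by at least
$2^{-4L}$. All distances are at most $2^{3L}$. By~\eqref{eq:move}, each
squared distance changes by at most $3\cdot2^{-7L}<\frac12\,2^{-4L}$.
\end{proof}

\begin{theorem}[Size and resolution together]\label{thm:res}
Let $f:\cube\to\{0,1\}$ be represented by $m$ rational anchors with
parameters $R$ and $\Delta$. Let $\dist(f,g)=d$ and
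$L=R+\Delta+\log(n+1)$. Then $g$ has a representation with at most
$m+d+\min\{m,d\}$ anchors and resolution $O(L)$, in which all coordinates
have one common denominator $2^K$ with $K=O(L)$.
\end{theorem}

\begin{proof}
For $n=1$, a minimum representation can be chosen inside $\{0,1\}$. Let
$n\ge2$. By Lemma~\ref{lem:round} we may move the anchors to a dyadic grid
of step $2^{-O(L)}$. A bounded number of further grid steps in the first
two coordinates makes them generic. Now follow the proof of the first
bound in Theorem~\ref{thm:nn}, which allows ties between anchors with
equal labels.

Each $\kappa$ is a rational with $O(L)$ bits, so
$1-|\kappa|\ge2^{-O(L)}$. Hence some power of two $\eps\ge2^{-O(L)}$
satisfies~\eqref{eq:eps} and, by Lemma~\ref{lem:round}, keeps $f$
represented. Each twin $b$ then has a common denominator $2^{O(L)}$, so
$E_y(b)/(b_k-\sigma)$ has $O(L)$ bits. The vector $v$ therefore has one
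coordinate with $O(L)$ bits, and its other coordinates are $\pm2$. So some
power of two $\eta\ge2^{-O(L)}$ satisfies~\eqref{eq:eta}. Every resulting
anchor has coordinates of magnitude $2^{O(L)}$ and a common denominator
$2^{O(L)}$. Another application of Lemma~\ref{lem:round} moves all of them
to one dyadic grid.
\end{proof}

\subsection{Removing the common denominators}

If $\Delta$ is large, rounding the anchors may change the function. The
next construction keeps the distance from every unchanged vertex to the
anchor set exactly as it was. The \emph{outer orthant} at a vertex $y$ is
\[
O_y=\{a\in\R^n: a_i\le0\text{ if }y_i=0,\text{ and }
a_i\ge1\text{ if }y_i=1\}.
\]
Different vertices have disjoint outer orthants.

\begin{theorem}[Resolution independent of $\Delta$]\label{thm:nodelta}
Let a set $A$ of $m$ anchors represent $f:\cube\to\{0,1\}$, and let
$\dist(f,g)=d$. Let $e\le m$ be the number of anchors in outer orthants at
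changed vertices. Then $g$ has a representation with at most $m+d+ne$
anchors. If $A$ is rational with resolution $R$, this representation can
have resolution $O(R+\log(n+1))$.
\end{theorem}

\begin{proof}
For each changed vertex $y$ we perform two operations, both defined from
the original set $A$. To describe them, reflect coordinates so that $y=0$.

\emph{Anchors outside $O_y$.} If $A\setminus O_y$ is nonempty, let $a$ be
a member closest to $y$, and choose $k$ with $a_k>0$. Take
$0<\eps\le\min\{1,a_k\}$ so small that
\[
\gamma=(n-1)\eps^2-2\eps\sum_{i\ne k}a_i
\quad\text{satisfies}\quad|\gamma|+2\eps\le a_k^2.
\]
We use one $\eps\le1$ for all $y$. Let $v_i=\eps$ for $i\ne k$, let
$v_k=s$, and put $p_y=a-v$. By~\eqref{eq:move},
\[
\norm{x-p_y}^2-\norm{x-a}^2=\phi(s)+2\ip{v}{x},
\qquad\phi(s)=s^2-2a_ks+\gamma.
\]
We have $\phi(a_k)\le-2\eps$ and $\phi(3a_k)>0$, and $0\le\phi'\le4a_k$
between these points. So $-\eps\le\phi(s)\le-\eps/2$ on a subinterval of
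$[a_k,3a_k]$ of length at least $\eps/(8a_k)$. Choose $s$ there and add
$p_y$ with label $g(y)$. It is closer to $y$ than $a$ is. At every other
vertex its squared distance exceeds that of $a$ by at least $\eps$.

\emph{Anchors inside $O_y$.} Replace each $a\in A\cap O_y$ by $n+1$
anchors. The first $n$ are its reflections in the hyperplanes $x_i=1$, and
they keep its label. The $i$th reflection increases the squared distance
to a vertex $x$ by $4(1-a_i)(1-x_i)$. This is zero if $x_i=1$ and at least
$4$ otherwise. The last anchor is $a^*=a-\eta(1,\ldots,1)$, with label
$g(y)$. For $\eta>0$ it is strictly farther than $a$ from every vertex.
Choose $\eta$ so that the increase in squared distance at $y$ is less
than $\eps$.

\emph{Correctness.} There are at most $m+d+ne$ anchors. Each comes from a
\emph{parent} in $A$, a retained anchor being its own parent. Consider an
unchanged vertex. No anchor is closer to it than its parent, and the
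anchors $p_y$ and $a^*$ are strictly farther. Every member of $A$ has a
child with the same label at the same distance. So the value is unchanged.

Now let $y$ be changed. The anchor $p_y$ and the anchors $a^*$ with
$a\in O_y$ have label $g(y)$. Let $w$ be any other anchor, with parent
$a$. If $a\notin O_y$, then $w$ is no closer to $y$ than $a$, so it is
farther than $p_y$. If $a\in O_y$, then $w$ is a reflection or is $p_z$
for some $z\ne y$, so it is farther than $a^*$. Hence $y$ receives $g(y)$.

\emph{Resolution.} For rational $A$ we have $2^{-R}\le a_k\le2^{R+1}$ in
the first operation. So $\eps$ and $\eta$ can be powers of two that are at
least $2^{-O(R+\log(n+1))}$, and $s$ can be dyadic with $O(R+\log(n+1))$
bits. Up to sign, every new coordinate is one old coordinate plus such a
dyadic number.
\end{proof}

In particular, $d$ extra anchors suffice whenever each original anchor
has a coordinate strictly between $0$ and $1$.

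\begin{corollary}\label{cor:few}
If $f,g:\cube\to\{0,1\}$ and $\NN(f)\le n$, then
$\NN(g)\le\NN(f)+\dist(f,g)$.
\end{corollary}

\begin{proof}
Perturb a minimum representation so that its anchors are affinely
independent. The points equidistant from all of them form an affine
subspace of positive dimension. It contains a point $c$ with some
coordinate equal to $1/2$. Replace each anchor $a$ by $c+\tau(a-c)$ with
$\tau>0$. By~\eqref{eq:move}, the order of the distances from a vertex
does not depend on $\tau$. For small $\tau$, Theorem~\ref{thm:nodelta}
applies with $e=0$.
\end{proof}

\section{Linear decision trees for sparse sets}\label{sec:tree}

This section and the appendix use only Section~\ref{sec:prelim}.

\begin{theorem}[Trees for sparse sets]\label{thm:tree}
Every nonempty $D\subseteq\cube$ satisfies
$\LDT(D)=O\bigl(|D|/\log(2+|D|)\bigr)$, uniformly in $n$.
\end{theorem}

A \emph{cap} of $D$ is a nonempty subset $Y$ of the form
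$\{x\in D:E(x)>0\}$, where $E$ is a form. Testing $E$ at the root gives
\begin{equation}\label{eq:cap}
\LDT(D)\le\LDT(Y)+\LDT(D\setminus Y).
\end{equation}
It is therefore enough to find one cap with a small tree. We do so in
three ways, according to the shape of $D$.

\subsection{Large dimension}

\begin{lemma}\label{lem:rank}
If $\aff D$ has dimension $t-1$, then $D$ has a cap $Y$ with $|Y|=t$ and
$\LDT(Y)\le4\lceil\sqrt t\,\rceil$.
\end{lemma}

\begin{proof}
We first find an affinely independent cap of size $t$. Every single point
of $D$ is a cap. Suppose that $Y$ is an independent cap with $|Y|<t$. Let
$E$ be positive on $Y$ and negative on $D\setminus Y$. Let $\psi$ be a
form that vanishes on $Y$ and is positive somewhere on $D$. After a
generic perturbation of $E$, the ratios $-E(x)/\psi(x)$, for $x\in D$ with
$\psi(x)>0$, are distinct. Take $\tau$ slightly above the least ratio.
Then $E+\tau\psi$ is positive on $Y$ and at exactly one more point of $D$,
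and that point lies outside $\aff Y$. Repeat until $|Y|=t$.

Let $\beta_y$, for $y\in Y$, be forms that extend the barycentric
coordinates on $\aff Y$. Place the points of $Y$ in distinct positions of
a $q\times q$ table, where $q=\lceil\sqrt t\,\rceil$. Let $j(y)$ be the
column of $y$. The tree first tests the $q$ inequalities
\[
\sum_{y\text{ in row }i}\beta_y(x)\ge0\qquad(1\le i\le q).
\]
It then finds the integer $j\in\{1,\ldots,q\}$ nearest to
$\sum_yj(y)\beta_y(x)$, rounding ties down. It accepts if $x$ lies in the
affine hull of column $j$. There are at most $q+3q$ leaves, and every
point of $Y$ is accepted.

Conversely, the barycentric coordinates of an accepted vertex vanish
outside one column. Each row meets that column at most once, so they are
all nonnegative. A vertex of the cube is not a convex combination of
other vertices. Hence the accepted vertex belongs to $Y$.
\end{proof}

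\subsection{Long flags}

A \emph{flag} of length $T$ in $D$ is a chain of nonempty sets
$D_0\subsetneq D_1\subsetneq\dots\subsetneq D_T=D$ in which
$D_{j-1}=\{x\in D_j:x_{c_j}=\sigma_j\}$ for some coordinate $c_j$ and bit
$\sigma_j$. A flag yields a cap that is a unimodular simplex. The
logarithmic bound for such simplices is due to Averkov, Keil, and
Weltge~\cite{AKW}. We include a proof of the finite version that we need.

\begin{lemma}\label{lem:flag}
If $D$ has a flag of length $T\ge1$, then it has a cap $Y$ with $|Y|=T+1$
and $\LDT(Y)\le4\lceil\log(T+1)\rceil+3$.
\end{lemma}

\begin{proof}
Let $\psi_j$ be the form equal to $|x_{c_j}-\sigma_j|$ on the cube. Choose
$y_0\in D_0$ and a form $G_0$ that is injective on the cube and positive
at no vertex but $y_0$. Put $G_j=G_{j-1}+\tau_j\psi_j$. This step changes
no value on $D_{j-1}$ and shifts all values on $D_j\setminus D_{j-1}$ by
$\tau_j$. For $\tau_j$ in an open interval, $G_j$ is positive at exactly
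one point $y_j$ of $D_j\setminus D_{j-1}$. Avoiding finitely many values
keeps $G_j$ injective on the cube. Thus $G_T$ defines the cap
$Y=\{y_0,\ldots,y_T\}$.

We have $\psi_j(y_i)=0$ for $i<j$ and $\psi_j(y_j)=1$, so $Y$ is affinely
independent. Let $\beta_0,\ldots,\beta_T$ be forms that extend its
barycentric coordinates. For a vertex $x\in\aff Y$,
\[
\beta_j(x)=\psi_j(x)-\sum_{i>j}\beta_i(x)\psi_j(y_i)\quad(j\ge1),
\qquad\beta_0(x)=1-\sum_{j\ge1}\beta_j(x).
\]
Hence all $\beta_j(x)$ are integers.

For each of the $\lceil\log(T+1)\rceil$ binary positions $l$ and each bit
$b$, let $I_{l,b}$ be the set of indices in $\{0,\ldots,T\}$ whose $l$th
digit is $b$. Choose a form $U_{l,b}$ that vanishes at exactly those
vertices that lie in $\aff\{y_i:i\in I_{l,b}\}$. Scale it so that
$|U_{l,b}|\le1$ on the cube. The tree tests the system
\[
x\in\aff Y,\qquad
|U_{l,b}(x)|\le\sum_{i\notin I_{l,b}}\beta_i(x)\quad\text{for all }l,b.
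\]
Every point of $Y$ satisfies it. Suppose that a vertex $x$ does. For each
$l$, the two right-hand sides are nonnegative integers with sum one, so
one of them is zero. For that $b$ we get $U_{l,b}(x)=0$, so $\beta_i(x)=0$
for all $i\notin I_{l,b}$. All indices with $\beta_i(x)\ne0$ therefore have
the same digits. There is only one such index, and $x\in Y$.
\end{proof}

\subsection{Small dimension and short flags}

Call an ordered tuple $(y_1,\ldots,y_s)$ of vertices, $s\ge3$, \emph{bad}
if it is affinely independent and some vertex $z$ satisfies
\begin{equation}\label{eq:bad}
z=\sum_{i=1}^s\lambda_iy_i,\qquad\sum_{i=1}^s\lambda_i=1,\qquad
\lambda_1,\ldots,\lambda_s\ne0.
\end{equation}
If a set $Z$ of vertices contains no bad tuple, then $\aff Z$ contains no
vertex outside $Z$. Indeed, expand such a vertex in an affine basis chosen
from $Z$, and keep the nonzero terms. At least three terms remain, because
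no three vertices are collinear, and they form a bad tuple.

\begin{lemma}[Few bad tuples]\label{lem:bad}
Let $D\subseteq\cube$, and let $h=\log|D|$ be sufficiently large. Suppose
that $n\le h^2$ and that every flag in $D$ has length less than $h^{5/4}$.
Then some face meets $D$ in a set $Y$ with the following property. For
each integer $s$ with $3\le s\le h/8000$, at most $h^{-5s}|Y|^s$ tuples in
$Y^s$ are bad, and $|Y|\ge2^{h/2}$.
\end{lemma}

Appendix~\ref{app:bad} contains the proof.

\begin{lemma}\label{lem:slab}
The set $Y$ of Lemma~\ref{lem:bad} is a cap of $D$, and
$\LDT(Y)=O(|Y|/h)$.
\end{lemma}

\begin{proof}
Every face is cut from the cube by one inequality, so $Y$ is a cap. Put
$N=|Y|$, $t=\lfloor h/8000\rfloor$, and $\delta=h^3/N$. Choose $u$
uniformly from $[0,1]^n$. Call a tuple \emph{close} if
$|\ip{u}{y_i-y_1}|\le\delta$ for all $i$.

For an affinely independent $s$-tuple, the matrix with rows $y_i-y_1$,
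$i\ge2$, has a nonzero minor of order $s-1$. This minor is an integer.
Conditioning on the coordinates of $u$ outside its columns shows that the
tuple is close with probability at most $(2\delta)^{s-1}$. So the expected
number of close bad tuples in $Y$ of length at most $t$ is at most
\[
\sum_{s=3}^th^{-5s}N^s(2h^3/N)^{s-1}\le N\sum_{s\ge3}(2/h^2)^s\le N/h.
\]
Fix $u$ for which there are at most $2N/h$ of them and $\ip{u}{x}$ is
injective on the cube. Form a set $Y'$ by taking one point from each such
tuple.

The values $\ip{u}{x}$ lie in $[0,h^2]$. Divide this range into
$\lceil N/h\rceil$ intervals of length at most $\delta$. Subdivide them so
that each receives at most $t$ points of $Y\setminus Y'$. This needs at
most $\lceil N/h\rceil+N/t$ intervals in total. The set $Z$ of points of
$Y\setminus Y'$ received by one interval contains no bad tuple. Hence the
vertices in $\aff Z$ are exactly those of $Z$.

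The tree first tests the points of $Y'$ one at a time. It then locates
$\ip{u}{x}$ in an interval and tests whether $x\in\aff Z$ for the
corresponding $Z$. It accepts exactly $Y$ and has at most
$2N/h+3(\lceil N/h\rceil+N/t)=O(N/h)$ leaves.
\end{proof}

\subsection{Combining the cases}

\begin{proof}[Proof of Theorem~\ref{thm:tree}]
Let $h=\log|D|$. We claim that if $|D|$ exceeds an absolute constant
$d_0$, then $D$ has a cap $Y$ with $\LDT(Y)=O(|Y|/h)$. If $\aff D$ has
dimension $r\ge h^2$, this follows from Lemma~\ref{lem:rank}. If $D$ has a
flag of length at least $h^{5/4}$, it follows from Lemma~\ref{lem:flag}.

Otherwise choose a projection $\pi$ onto $r<h^2$ coordinates that is
injective on $\aff D$. Flags and caps of $\pi D$ lift to flags and caps of
$D$. So Lemma~\ref{lem:slab} applies to $\pi D\subseteq\{0,1\}^r$, and it
gives a cap $Y$ of $D$ with $\LDT(\pi Y)=O(|Y|/h)$. A vertex $x$ lies in
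$Y$ exactly when $x\in\aff D$ and $\pi x\in\pi Y$. Thus
$\LDT(Y)\le\LDT(\pi Y)+2$, which proves the claim.

Now let $d=|D|\ge2$. Remove such caps one after another until at most
$\max\{d_0,\sqrt d\}$ points remain. Each cap $Y$ is taken from a set of
more than $\sqrt d$ points, so it costs $O(|Y|/\log d)$ leaves.
By~\eqref{eq:cap},
\[
\LDT(D)\le O(d/\log d)+\max\{d_0,\sqrt d\}+1=O(d/\log d).
\]
For $d=1$, two leaves suffice.
\end{proof}

\section{Consequences and further questions}\label{sec:further}

\begin{corollary}[The order of the worst increase]\label{cor:order}
Fix $0<\eps<1$. Let $d$ be sufficiently large in terms of $\eps$, and let
$n\ge2\lceil\log d\rceil$. Every $f:\cube\to\{0,1\}$ with
$\NN(f)\le d^{1-\eps}$ satisfies
\[
\max_{g:\ \dist(f,g)=d}\bigl(\NN(g)-\NN(f)\bigr)=\Theta_\eps(d/\log d).
\]
The same holds with $\MP$ in place of $\NN$ throughout.
\end{corollary}

\begin{proof}
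If $m\le d^{1-\eps}$, then $\log(2+d/m)\ge\eps\log d$ and
$m=o(d/\log d)$. Combine Theorems~\ref{thm:nn} and~\ref{thm:mp} with
Proposition~\ref{prop:lower}.
\end{proof}

In~\cite{Redina}, logarithmic resolution is preserved under an extra
assumption on $\Delta$ or on the classification margin. Neither is needed.

\begin{corollary}[Stability of logarithmic resolution]
Let $f_n,g_n:\cube\to\{0,1\}$ differ at polynomially many inputs. If
$(f_n)$ has NN representations of polynomial size and resolution
$O(\log n)$, then so does $(g_n)$.
\end{corollary}

\begin{proof}
Theorem~\ref{thm:nodelta} gives at most $(n+1)m+d$ anchors of resolution
$O(\log n)$.
\end{proof}

Three questions remain open. First, we do not know whether a single change
on the cube can raise $\NN$ by two. By Theorem~\ref{thm:nodelta} and
Corollary~\ref{cor:few}, this would require $\NN(f)>n$, and every minimum
representation of $f$ would have an anchor in the outer orthant at the
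changed vertex. Second, our upper and lower bounds do not match when
$m=d^{1-o(1)}$. Is $\NN(g)=O(m+d/\log d)$ always true? Third, the
sublinear construction shrinks the displacements at each level of a tree.
Can the same size be attained with the resolution of
Theorem~\ref{thm:res}?

\appendix
\section{Proof of the bound on bad tuples}\label{app:bad}

\subsection{An anticoncentration inequality}

We use the theorem of Erd\H{o}s~\cite{Erdos}: a sum of $J\ge1$ independent
fair bits with nonzero real coefficients takes any given value with
probability at most $\binom{J}{\lfloor J/2\rfloor}2^{-J}\le J^{-1/2}$.
We extend it to many coordinates by the usual tensorization for
convolution inequalities on the cube; see, for example,~\cite{BIMP,GM}.
Below, $\norm{\varphi}_p=(\sum_v\varphi(v)^p)^{1/p}$, and $H$ is the
binary entropy function.

\begin{lemma}\label{lem:lo}
Let $s$ be sufficiently large, and put $\theta=(\log s)/(20s)$ and
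$p=1/(1-\theta)$. For all $k\ge1$, all nonzero reals
$\lambda_1,\ldots,\lambda_s$, and all
$\varphi_1,\ldots,\varphi_s:\{0,1\}^k\to[0,\infty)$,
\[
\sum_{\substack{v_1,\ldots,v_s\in\{0,1\}^k\\
\lambda_1v_1+\dots+\lambda_sv_s\in\{0,1\}^k}}\ \prod_{i=1}^s\varphi_i(v_i)
\le2^{ks^{-3/4}}\prod_{i=1}^s\norm{\varphi_i}_p.
\]
\end{lemma}

\begin{proof}
Let $k=1$. By homogeneity we may assume that $\varphi_i$ is the law of a
random bit $\xi_i$, and we take these bits independent. The left-hand side
is then $\rho=\Pr[\sum_i\lambda_i\xi_i\in\{0,1\}]$. Put
$q_i=\min\{\varphi_i(0),\varphi_i(1)\}$ and $V=\sum_iq_i$. Jensen's
inequality gives
$\norm{\varphi_i}_p^p=\mathbb E\,\varphi_i(\xi_i)^{p-1}\ge2^{-(p-1)H(q_i)}$.
Since $(p-1)/p=\theta$, it suffices to prove
\begin{equation}\label{eq:one}
\rho\le2^{s^{-3/4}-\theta\sum_iH(q_i)}.
\end{equation}

If $V<s^{1/8}$, concavity gives
$\sum_iH(q_i)\le sH(s^{-7/8})\le2s^{1/8}\log s$. For large $s$ the exponent
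in~\eqref{eq:one} is then nonnegative, and $\rho\le1$ suffices.

Suppose that $V\ge s^{1/8}$. Generate $\xi_i$ by tossing a fair coin with
probability $2q_i$ and taking its likelier value otherwise. The number $J$
of coins tossed has mean $2V$ and variance at most $2V$, so
$\Pr[J<V]\le2/V$. Condition on which coins are tossed and apply the
theorem of Erd\H{o}s. For large $s$ this gives
\[
\rho\le2/V+2/\sqrt V\le4s^{-1/16}\le s^{-1/20}=2^{-\theta s}.
\]
Since $\sum_iH(q_i)\le s$, inequality~\eqref{eq:one} follows.

For $k>1$, fix the last coordinates $b_1,\ldots,b_s$ of $v_1,\ldots,v_s$
and apply induction to the functions $\varphi_i(\cdot,b_i)$. Then apply
the case $k=1$ to the functions $b\mapsto\norm{\varphi_i(\cdot,b)}_p$.
\end{proof}

\subsection{Choosing a face and a projection}

From now on $D$, $n$, and $h$ are as in Lemma~\ref{lem:bad}. We choose the
face by an extremal rule, in the manner of the dense restrictions
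of~\cite{GLMWZ}. For a set $B$ of vertices, let $\nu(B)$ be the number of
coordinates that are not constant on $B$. Put $K=h/(4\log h)$. Among the
intersections of $D$ with a face that have at least two points, let $Y$
maximize $|Y|\,\nu(Y)^{-K}$. Write $N=|Y|$ and $\nu=\nu(Y)$. Call the $\nu$
coordinates that vary on $Y$ \emph{live}.

Comparison with $D$ itself gives $N\ge2^hh^{-2K}=2^{h/2}$. For every face
$F$ with $|Y\cap F|\ge2$, maximality gives
\begin{equation}\label{eq:reg}
\frac{|Y\cap F|}{N}\le\Bigl(\frac{\nu(Y\cap F)}{\nu}\Bigr)^K.
\end{equation}

\begin{lemma}\label{lem:proj}
There is a set $S$ of at most $9h^{3/2}$ coordinates such that each
pattern in $\{0,1\}^S$ is taken by at most $2^{-h/16}N$ points of $Y$.
\end{lemma}

\begin{proof}
Draw $k=\lceil8h^{3/2}\rceil$ live coordinates uniformly and
independently. Fix $y\in Y$, and let $Y_j$ consist of the points of $Y$
that agree with $y$ on the first $j$ of them. Call $Y_j$ \emph{large} if
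$|Y_j|>2^{-h/16}N$. If $Y_{j-1}$ is large, then~\eqref{eq:reg} gives
\[
\nu(Y_{j-1})/\nu\ge2^{-h/(16K)}=h^{-1/4}.
\]
Call step $j$ a success if $Y_j\ne Y_{j-1}$ or $Y_{j-1}$ is not large.
Whatever the past, a step succeeds with probability at least $h^{-1/4}$.
So the number of successes dominates a binomial variable with mean
$\mu\ge8h^{5/4}$.

If $Y_k$ is large, every success is a strict decrease. The set $Y$ is
itself obtained from $D$ by fixing coordinates, so these decreases are
part of a flag in $D$. Hence there are fewer than $h^{5/4}\le\mu/2$
successes. By the Chernoff bound, this has probability at most
$e^{-\mu/8}<2^{-h}\le1/N$. A union bound over $y\in Y$ finishes the proof.
\end{proof}

\subsection{Counting the tuples}

Let $y_1,\ldots,y_s$ be independent uniform points of $Y$, where
$3\le s\le h/8000$. Suppose that they form a bad tuple, with $z$ and
$\lambda$ as in~\eqref{eq:bad}. There is a set $P$ of $s-1$ coordinates on
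which the restrictions $y_i|_P$ are affinely independent. These
restrictions and $\zeta=z|_P$ determine $\lambda$. There are at most
$(2n)^{s-1}\le h^{3s}$ pairs $(P,\zeta)$. Fix one, and let $\rho$ be the
probability that the tuple is bad with this $P$ and $\zeta$. It remains to
prove $\rho\le h^{-8s}$.

\paragraph{Short tuples: $s\le h^{3/4}$.}
Say that $y_i$ is \emph{forced} at a coordinate $c$ if flipping that
coordinate of $y_i$, with $\lambda$ fixed, takes $z_c$ out of $\{0,1\}$.
The flip changes $z_c$ by $\lambda_i(1-2y_{i,c})$. We claim that some
$y_i$ is forced at $\nu/3$ or more live coordinates.

If some $|\lambda_i|\ne1$, then that $y_i$ is forced at every coordinate.
Otherwise the $s$ possible changes at $c$ are all $\pm1$, and their sum is
$1-2z_c$. So exactly $(s-1)/2\ge s/3$ of them lead out of $\{0,1\}$.
Averaging over the live coordinates proves the claim.

Fix the index $i$, all points other than $y_i$, and the pattern $y_i|_P$.
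This determines $\lambda$. It therefore determines the coordinates $c$ at
which only one value of $y_{i,c}$ makes $z_c$ Boolean, and it determines
those values. These are the coordinates at which $y_i$ is forced. If at
least $\nu/3$ of them are live, then $y_i$ is confined to a face $F$ with
$\nu(Y\cap F)\le2\nu/3$. By~\eqref{eq:reg}, this leaves at most
$\max\{1,(2/3)^KN\}=(2/3)^KN$ choices for $y_i$. Summing over $i$ and the
pattern gives
\[
\rho\le s\,2^s(2/3)^K\le h^{-8s}
\]
for large $h$, because $K=h/(4\log h)$ and $s\le h^{3/4}$.

\paragraph{Long tuples: $h^{3/4}<s\le h/8000$.}
Take $S$ from Lemma~\ref{lem:proj}, and $\theta$ and $p$ from
Lemma~\ref{lem:lo}. For $w\in\{0,1\}^P$ and $v\in\{0,1\}^S$, let
$\varphi_w(v)$ be the fraction of points $y\in Y$ with $y|_P=w$ and
$y|_S=v$. Then $\norm{\varphi_w}_\infty\le2^{-h/16}$ and
$\sum_w\norm{\varphi_w}_1=1$. By H\"older's inequality,
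\[
\sum_w\norm{\varphi_w}_p
\le\sum_w\norm{\varphi_w}_\infty^{\theta}\norm{\varphi_w}_1^{1-\theta}
\le2^{-\theta h/16}\,2^{\theta s}\le2^{-\theta h/20}.
\]
Consider patterns $w_1,\ldots,w_s$ that are affinely independent and that,
together with $\zeta$, determine a vector $\lambda$ with no zero entry. A
tuple counted by $\rho$ with $y_i|_P=w_i$ for all $i$ must satisfy
$\sum_i\lambda_i\,y_i|_S\in\{0,1\}^S$. Apply Lemma~\ref{lem:lo} to
$\varphi_{w_1},\ldots,\varphi_{w_s}$ and sum over the patterns. Since
$2^{\theta s}=s^{1/20}$, for large $h$ we obtain
\[
\rho\le2^{|S|s^{-3/4}}\Bigl(\sum_w\norm{\varphi_w}_p\Bigr)^s
\le2^{9h^{15/16}}s^{-h/400}\le h^{-h/1000}\le h^{-8s}.
\]
This completes the proof of Lemma~\ref{lem:bad}.\qed

\end{document}
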